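# Alternating least squares recovers the leading eigenspace of a kernel matrix from an optimal number of entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low rank approximation makes kernel methods scalable, provided it can be computed from few entries of the kernel matrix. We give an adaptively sampled alternating least squares (ALS) method that recovers the best rank $r$ approximation of an $n\times n$ positive semi-definite matrix, and its eigenspace, to accuracy $\epsilon$. Apart from a term independent of $n$, it computes $O(n(r+s\log 2r+s/\epsilon^2))$ entries, where $s$ measures the spectral tail. This leading term involves neither the coherence, the condition number nor the eigengap. We prove a matching lower bound for all adaptive algorithms.

## 1 Introduction

Kernel methods work with all pairwise similarities of a data set, and on large data sets even computing these is too expensive. For $n$ points they form a positive semi-definite (PSD) matrix $K$, each entry of which costs one kernel evaluation. The usual remedy is to replace $K$ by $\hat U\hat U^\top$ with $\hat U\in\mathbb R^{n\times r}$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $K$. The ideal replacement is the truncated eigendecomposition $K_r$, whose eigenvectors we denote by $U^*$.

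Bhardwaj and Karnick [1] proposed KALS, which runs ALS on sampled entries from a Nyström starting point. Their main guarantee (Corollary 2) is geometric convergence to $U^*$ in principal angle distance. It uses $O(\kappa^4\mu^2r^{4.5}n\log n\log(r\|K\|_F/\epsilon))$ entries, where $\kappa=\sigma_1/\sigma_r$ and $\mu$ is the coherence. It rests on a theorem for matrices of rank exactly $r$ [2], whereas kernel matrices usually have full rank. They leave open whether better sampling can remove the incoherence assumption.

In this paper we remove both restrictions and find the optimal number of entries. We assume only that $\sigma_r>0$ and that, for given $k\ge r$, $s$ and $\gamma>0$,
$$\|K-K_k\|_F^2\le s\,\sigma_r^2,\qquad \sigma_{r+1}\le(1-\gamma)\sigma_r. \tag{1}$$
Our method achieves $\|K_r-\hat U\hat U^\top\|\le\epsilon\sigma_r$ in spectral norm, and hence distance at most $\epsilon$ from $U^*$. It computes
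$$O\big(n(k+s\log 2r+s/\epsilon^2)\big)+\mathrm{poly}(k,s,1/\epsilon,1/\gamma) \tag{2}$$
entries (Theorem 1). For $k=r$ and large $n$, each of the three terms multiplying $n$ is necessary (Theorem 2). In particular, a small eigengap does not increase the number of evaluations needed per point as $n$ grows.

The polynomial in (2) has high degree, which we have not optimized. Corollary 2 gives a variant for moderate $n$.

### 1.1 Literature Review

The completion bound of Jain et al. [2] has been improved many times [3, 4, 5]. Recent non-convex methods are nearly optimal [6] or optimal [7] for incoherent matrices of rank $r$ under uniform sampling. Uniform sampling cannot dispense with incoherence.

Adaptive Nyström methods [8, 9] need no incoherence, but their guarantees depend on the trace of the tail. Under (1), this trace can be of order $\sqrt{ns}\,\sigma_r$. Musco and Woodruff [10] obtained relative Frobenius error from nearly linearly many entries.

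The closest result to ours is by Bakshi, Chepurko and Woodruff [11]. From $\tilde O(nk/\eta)$ entries they find a projector $P$ with $\|K-KP\|^2\le(\eta/k)\|K-K_k\|_F^2$, and then a $(1+\eta)$-optimal approximation in Frobenius norm. Locating $U^*$ through the Davis–Kahan theorem requires spectral error of order $\epsilon\gamma\sigma_r$, which leads to the bound in Table 1. We remove its factor $\gamma^{-2}$ and every logarithm except one that is necessary. Approximate eigenvectors have also been studied through column sampling [12] and, for bounded entries, through local algorithms [13].

| Method | Setting | Entries computed |
|---|---|---|
| KALS [1] | incoherent | $O(\kappa^4\mu^2r^{4.5}n\log n\log(r\lVert K\rVert_F/\epsilon))$ |
| Gauss–Newton [6] | incoherent, rank $r$ | $O(\mu rn\log n\log(2\mu r\kappa))$ |
| [8] with Davis–Kahan | (1) | $\tilde O(n(k+\sqrt{ns}/(\epsilon\gamma)))$ |
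| [11] with Davis–Kahan | (1) | $\tilde O(n(k+s/(\epsilon\gamma)^2))$ |
| Theorem 1 | (1) | $O(n(k+s\log2r+s/\epsilon^2))$ |
| Theorem 2 | (1), $k=r$ | $\Omega(n(r+s\log2r+s/\epsilon^2))$ |

Table 1: Entries needed to reach distance $\epsilon$ from $U^*$. Terms independent of $n$ are omitted.

## 2 Proposed Method

Like KALS, our method follows a Nyström initialization with least squares steps. Unlike KALS, it samples adaptively and restores symmetry only at the end. Its iterates are never written down: each is stored as a combination of a few columns of $K$, in the manner of [14], and is evaluated on about $\sqrt n$ rows. The gap affects only this inexpensive part of the work.

We may assume $s\ge\epsilon^2$, since raising $s$ to this value adds only $O(nk)$ to the leading term of (2). For large absolute constants $C_1$ and $C_0\gg C_1$, put
$$z=\Big\lceil \frac{C_0k(1+s)}{\epsilon\gamma}\Big\rceil,\quad m=\lceil C_1s\ln 2r\rceil,\quad T=z^2,\quad b=z^{20},\quad \omega=\sqrt n\,z^2.$$
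We write $S\sim\mathcal S(p,h)$ if $S$ has $h$ independent columns, each equal to $e_j/\sqrt{hp_j}$ with probability $p_j$.

**Algorithm 1** Kernel approximation via implicit ALS

**Require:** access to entries of $K$; parameters $r,k,s,\gamma,\epsilon$
**Ensure:** $\hat U\in\mathbb R^{n\times r}$

1. $R\leftarrow$ Nyström residual (Lemma 2). If $\operatorname{tr}R=0$, then $K$ is known; return a factor of $K_r$.
2. $L\leftarrow$ coarse approximation of $K$ (Lemma 3).
3. $Q\leftarrow$ orthonormal $n\times d$ basis (Lemma 4), and $P\leftarrow QQ^\top$.
4. $p_j\leftarrow\frac12(P_{jj}/d+R_{jj}/\operatorname{tr}R)$ and $\hat U^{(0)}\leftarrow Q\mathcal G$, with $\mathcal G\in\mathbb R^{d\times r}$ standard Gaussian.
5. For $t=0,\dots,T-1$: set $S\leftarrow\mathrm{Draw}(\hat U^{(t)})$ and $\hat U^{(t+1)}\leftarrow KS(\hat U^{(t)\top}S)^\dagger$, stored implicitly.
6. Return $\mathrm{Complete}(\hat U^{(T)})$.

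Step 5 minimizes $\|(K-V\hat U^{(t)\top})S\|_F$ over $V$.

$\mathrm{Draw}(U)$ takes $S_1\sim\mathcal S(p,\lceil\sqrt n\rceil b)$ and computes $S_1^\top U$. It then takes $S_2\sim\mathcal S(\pi,b)$, where $\pi$ is proportional to the row leverage scores of $S_1^\top U$ (uniform if that matrix is zero), and returns $S_1S_2$. The law of the result depends only on the column span of $U$. One row of an iterate costs at most $b$ evaluations, so step 5 costs $\sqrt n\,z^{O(1)}$ in total.

$\mathrm{Complete}$ carries out one more least squares step on all $n$ rows. Put $\epsilon_0=\epsilon/40$, $\alpha=C_1s$ and $\nu=z^{-2}b^{-5}$. Let $S,S',S''$ be independent outputs of $\mathrm{Draw}(\hat U^{(T)})$.

**(a)** Let $\bar U=\hat U^{(T)}(\hat U^{(T)\top}SS^\top\hat U^{(T)})^{-1/2}$, so that $V=S^\top\bar U$ has orthonormal columns. Define $\tilde F=KSV$ implicitly. Compute the symmetric part $M$ of $(S'^\top\bar U)^\dagger S'^\top\tilde F$. Rescale $K$, and with it $L$, $\tilde F$ and $M$, so that $\lambda_{\min}(M)=1$.

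**(b)** Let $D_0$ be the output of Select (Lemma 1) on an orthonormal basis of $S''^\top\hat U^{(T)}$, and put $D=S''D_0S''^\top$. Compute $F_0=KD\bar U(\bar U^\top D\bar U)^{-1}$ from at most $4r$ columns of $K$.

**(c)** Let $A=(K-L)S$, and let $A^0$ be $A$ with the entries satisfying $A_{ij}^2>\alpha b^{-5}$ set to zero. Form an unbiased estimate $\hat c_j$ of $c_j=\|A^0e_j\|^2$ from $\lceil n/b\rceil$ independent uniform entries of column $j$. Then read each entry of that column independently with probability
$$q_j=\min\{1,(\hat c_j+\alpha/b)/\epsilon_0^2\}.$$
Set $\hat A_{ij}=A^0_{ij}/q_j$ for these entries and $\hat A_{ij}=0$ otherwise, as in [15]. Put $F_1=(LS+\hat A)V$.

**(d)** Form $\hat F$ from $F_1$ by substituting the exact $i$th row of $\tilde F$ whenever $p_i>\nu/\omega$ or $\|e_i^\top(F_1-F_0)\|^2>\nu$. Return $\hat FM^{-1/2}$ with the rescaling undone.

The algorithm aborts if a step is undefined or the budget (2) is exceeded. Its arithmetic cost is polynomial in $n$ and $z$.

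### 2.1 Theoretical Analysis

Write $K=U^*\Sigma U^{*\top}+U^*_\perp\Sigma_\perp U_\perp^{*\top}$ and $\tau=\|K-K_k\|_F$. As in [1], $dist(\hat U,U^*)=\|(I-\hat P)U^*\|$, where $\hat P$ projects onto the span of $\hat U$. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

When $U^{*\top}\hat U^{(t)}$ is invertible, define
$$W_t=\hat U^{(t)}(U^{*\top}\hat U^{(t)})^{-1}=U^*+U^*_\perp Y_t,$$
so that $dist(\hat U^{(t)},U^*)\le\|Y_t\|_F$. We also use $\Phi=U^*U^{*\top}+(K-K_r)/\sigma_r$, which satisfies $\|\Phi\|_F^2\le k+s$.

For $S\sim\mathcal S(p,h)$ we have $\mathbb E\,SS^\top\preceq I$, and therefore the same holds for the output of Draw. If $Xe_je_j^\top B=0$ whenever $p_j=0$, a variance computation gives
$$\mathbb E\|X(SS^\top-I)B\|_F^2\le\frac1h\sum_{j:p_j>0}\frac{\|Xe_j\|^2\|B^\top e_j\|^2}{p_j}. \tag{3}$$

The proof has three parts:

1. Base case: $Y_0$ is bounded, and $p$ controls the column norms of $\Phi$. The latter takes the place of incoherence.
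2. Inductive step: $Y_t$ contracts geometrically.
3. Completion: the last iterate is made explicit with small spectral error.

The first lemma is the barrier method of [16], in the randomized form of Chkifa and Dolbeault [17]. We include its proof.

**Lemma 1.** *(Row selection) Let $U$ have $d$ orthonormal columns. A procedure $\mathrm{Select}(U)$ returns a random diagonal $D\succeq0$ with at most $4d$ nonzero entries, such that $U^\top DU\succeq I$ and $\mathbb ED\preceq4I$. For every fixed $B$, the matrix $\mathrm{Fit}_U(B)=U(U^\top DU)^{-1}U^\top DB$ satisfies*
$$\mathbb E\|B-\mathrm{Fit}_U(B)\|_F^2\le5\|(I-UU^\top)B\|_F^2.$$

*Proof.* Let $u_j^\top$ be the rows of $U$. We maintain $N\succ0$ with $\operatorname{tr}N^{-1}=1$, starting from $N=dI$. Put
$$Z=(N-\tfrac12I)^{-1},\qquad \delta=\operatorname{tr}Z-1,\qquad w_j=u_j^\top Z^2u_j/\delta-u_j^\top Zu_j.$$
The identity $Z-N^{-1}=\frac12ZN^{-1}$ gives $2\delta=\operatorname{tr}ZN^{-1}$ and $\operatorname{tr}Z^2=2\delta+\frac12\operatorname{tr}Z^2N^{-1}$. By Cauchy–Schwarz, $\operatorname{tr}Z^2N^{-1}\ge4\delta^2$. Hence $\sum_jw_j\ge1+\delta\ge1$.

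Pick $j$ with probability proportional to $\max(w_j,0)$, and replace $N$ by $N-\frac12I+u_ju_j^\top/w_j$. The Sherman–Morrison formula shows that $\operatorname{tr}N^{-1}=1$ still holds. After $4d$ steps, let $D=\frac1d\sum e_je_j^\top/w_j$, summed over the picks. Then $N=d(U^\top DU-I)\succ0$. Each step adds at most $1/d$ to each $\mathbb ED_{jj}$.

With $B_\perp=(I-UU^\top)B$, the error is $B_\perp-\mathrm{Fit}_U(B_\perp)$. The two terms are orthogonal, and the second has Frobenius norm at most $\|D^{1/2}B_\perp\|_F$. ∎

Note that the rows of $\mathrm{Fit}_U(B)$ are combinations of the selected rows of $B$. The next lemma uses recursive uniform sampling in the spirit of [8].

**Lemma 2.** *(Nyström step) With $O(nk)$ evaluations one can find a set $J$ of at most $4k$ indices such that, with probability at least $0.98$, the residual $R=K-K_{:,J}K_{J,J}^\dagger K_{J,:}$ satisfies $\rho:=\operatorname{tr}R\le5000\sqrt n\,\tau$.*

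*Proof.* Write $K_{ij}=\langle x_i,x_j\rangle$. The residual of $i$ with respect to an index set is the squared distance from $x_i$ to the span of the corresponding vectors. It can be computed from entries of $K$.

Start with $A_0=[n]$ and write $n_\ell=|A_\ell|$. While $A_\ell$ is nonempty, draw a multiset $I_\ell$ of $m_\ell=40000\cdot2^\ell k$ independent uniform indices from $A_\ell$. Let $A_{\ell+1}$ consist of the $\lfloor n_\ell/100\rfloor$ indices of $A_\ell$ with the largest residuals with respect to $I_\ell$. Let $\beta_\ell$ be the sum of the other residuals. Let $\theta_\ell$ be the sum of all but the $k$ largest eigenvalues of $K_{A_\ell,A_\ell}$. By interlacing, $\theta_\ell\le\sqrt{n_\ell}\,\tau\le10^{-\ell}\sqrt n\,\tau$.

To bound $\beta_\ell$, condition on $A_\ell$. Split $x_i=x_i'+x_i''$, with the $x_i'$ in a $k$-dimensional space and $\sum_{i\in A_\ell}\|x_i''\|^2=\theta_\ell$. Adjoin a uniform $i_0\in A_\ell$ to the sample $i_1,\dots,i_{m_\ell}$. Let $\Pi$ project onto $\{c:\sum_ac_ax'_{i_a}=0\}$, a subspace of codimension at most $k$. Exchangeability gives
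$$\mathbb E(1-\Pi_{00})\le k/m_\ell,\qquad \mathbb E\Big\|\sum_a\Pi_{0a}x_{i_a}\Big\|^2=\mathbb E\Big\|\sum_a\Pi_{0a}x''_{i_a}\Big\|^2\le\theta_\ell/n_\ell.$$
Given $I_\ell$, call a value of $i_0$ bad if $\Pi_{00}<1/2$. The expected fraction of bad indices is at most $2k/m_\ell$. The residuals of the other indices have expected sum at most $4\theta_\ell$.

Let $\mathcal E$ be the event that every level has at most $n_\ell/100$ bad indices. Its complement has probability at most $\sum_\ell200k/m_\ell\le0.01$. Since $A_{\ell+1}$ takes the largest residuals, $\mathbb E[1_{\mathcal E}\beta_\ell]\le4\theta_\ell$.

Now go back through the levels, starting with $J_\ell=\emptyset$ at the empty level. Form the Nyström approximation of $K_{A_\ell,A_\ell}$ on $I_\ell\cup J_{\ell+1}$. Let $U$ hold its top $\min(k,n_\ell)$ eigenvectors, and let $J_\ell$ be the support of $\mathrm{Select}(U)$. Write $\rho_\ell$ for the total residual of $A_\ell$ with respect to $J_\ell$.

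This Nyström approximation lies below $K_{A_\ell,A_\ell}$ in the PSD order and has trace error at most $\beta_\ell+\rho_{\ell+1}$. So the matrix $X$ with rows $x_i^\top$, $i\in A_\ell$, satisfies
$$\|(I-UU^\top)X\|_F^2\le\theta_\ell+\beta_\ell+\rho_{\ell+1}.$$
By Lemma 1, the conditional mean of $\rho_\ell$ is at most five times this quantity. Therefore
$$\mathbb E[1_{\mathcal E}\rho_0]\le\sum_{\ell\ge0}5^{\ell+1}\cdot5\cdot10^{-\ell}\sqrt n\,\tau=50\sqrt n\,\tau.$$
Take $J=J_0$ and apply Markov's inequality. The cost is $O(\sum_\ell n_\ell m_\ell)=O(nk)$. ∎

From here on an entry of $R$ costs one evaluation. Following [10, 11], we next read a submatrix of order $\sqrt{nk}$.

**Lemma 3.** *(Coarse approximation) Suppose $0<\rho=O(\sqrt n\,\tau)$. With $O(nk)$ evaluations one can find $L_0$ of rank at most $4k$ such that $L=K-R+L_0$ satisfies $\mathbb E\|K-L\|_F^2=O(\tau^2)$.*

*Proof.* Take $S\sim\mathcal S((R_{jj}/\rho)_j,h)$ with $h=\lceil\sqrt{nk}\rceil$. Read $S^\top RS$ and let $Z$ hold its top $k$ eigenvectors. Let $Q_1$ be an orthonormal basis for the columns of $RS$ chosen by $\mathrm{Select}(Z)$, and put $L_0=\mathrm{Fit}_{Q_1}(R)$. This costs $O(nk)$ evaluations.

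Set $\delta=\rho/h$, so that $k\delta^2=O(\tau^2)$. Write $R=R_k+R'$, where $R_k=XX^\top$ is the best rank $k$ approximation and $X\in\mathbb R^{n\times k}$. Since $0\preceq R\preceq K$, we have $\|R'\|_F\le\tau$, and so $\mathbb E\|R'S\|_F^2\le\tau^2$.

The matrix $X^\top SS^\top X$ is a sum of independent PSD terms of norm at most $\delta$, and its mean is $X^\top X$. For independent symmetric $N_a$, Lemma 3.4 of [18] states that
$$\mathbb E\operatorname{tr}\exp\sum_aN_a\le\operatorname{tr}\exp\sum_a\log\mathbb Ee^{N_a}.$$
Using $e^{-x}\le1-x/2$ on $[0,1]$ and $\log y\le y-1$, we obtain
$$\mathbb E\operatorname{tr}\exp\big((\tfrac12X^\top X-X^\top SS^\top X)/\delta\big)\le k.$$
Let $\Gamma$ be the positive part of $\frac12X^\top X-X^\top SS^\top X$. Since $x^2\le e^x$ for $x\ge0$, we have $\mathbb E\|\Gamma\|_F^2\le k\delta^2$. Also $X^\top X\preceq2X^\top SS^\top X+2\Gamma$, so every matrix $B$ satisfies
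$$\|R_kB\|_F^2\le2\|S^\top R_kB\|_F^2+2\|\Gamma\|_F\|B^\top R_kB\|_F. \tag{4}$$

Put $\Pi=I-ZZ^\top$, and let $\|\cdot\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values. Weyl's inequality gives $\|S^\top RS\Pi\|_{(k)}\le\|S^\top R'S\|_{(k)}$. As $R_k$ has rank at most $k$,
$$a:=\|S^\top R_kS\Pi\|_F\le2\|S^\top R'S\|_{(k)}.$$
The diagonal entries of $S^\top R'S$ are at most $\delta$, and its off-diagonal part has expected squared Frobenius norm at most $\tau^2$. Thus $\mathbb Ea^2=O(\tau^2)$. By (4) with $B=S\Pi$, we get $\|R_kS\Pi\|_F^2\le2a^2+2a\|\Gamma\|_F$. Hence $\mathbb E\|RS\Pi\|_F^2=O(\tau^2)$.

Now take $B=I-Q_1Q_1^\top$. Lemma 1, applied to $(RS)^\top$ and $Z$, gives $\mathbb E\|BRS\|_F^2=O(\tau^2)$, and so $\mathbb E\|S^\top R_kB\|_F^2=O(\tau^2)$. Since $B$ is a projector, (4) implies
$$\|R_kB\|_F^2\le4\|S^\top R_kB\|_F^2+4\|\Gamma\|_F^2.$$
Therefore $\mathbb E\|BR\|_F^2=O(\tau^2)$. Lemma 1 now bounds $K-L=R-L_0$. ∎

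Write $E=K-L$. We enlarge the subspace by sampling columns according to their squared norms in $E$ [19], adapting the rejection sampler of [20]. The analysis extends the expected residual recursion of [9] to higher moments.

**Lemma 4.** *(Initialization) Suppose $\rho=O(\sqrt n\,\tau)$ and $\|E\|_F=O(\tau)$. For any $m\ge1$, $O(nm)$ evaluations give an orthonormal $Q$ with $d\le8k+m$ columns, whose span contains the range of $K-R$, such that*
$$\mathbb E\|(I-QQ^\top)KU\|^2=O(\tau^2\ln(2r')/m)$$
*for every fixed $U$ with $r'$ orthonormal columns.*

*Proof.* Let $w$ be the diagonal of $R+(L_0L_0^\top)^{1/2}+(L_0^\top L_0)^{1/2}$. By Cauchy–Schwarz, $E_{ij}^2\le w_iw_j$. The nuclear norm of $L_0=R-E$ is at most $\rho+\sqrt n\|E\|_F$, so $\sum_iw_i=O(\sqrt n\,\tau)$.

Start from the sum of the ranges of $K-R$ and $L_0$. In each trial, draw $i$ and $j$ independently in proportion to $w$. With probability $E_{ij}^2/(w_iw_j)$, accept and add $Ke_j$ to the subspace. Stop after $nm$ trials or $m$ acceptances, whichever comes first. The claim is trivial if $E=0$, so assume $E\neq0$.

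Consider any process whose steps independently add column $j$ with probability $\|Ee_j\|^2/\xi$. Let $P_a$ be its projector after $a$ steps. Put $B=(I-P_a)K=(I-P_a)E$ and $Z_a=U^\top B^\top BU$. Adding a column with $v=Be_j\ne0$ subtracts $U^\top B^\top vv^\top BU/\|v\|^2$ from $Z_a$. Since $\|v\|\le\|Ee_j\|$, the conditional mean of this decrease is at least
$$U^\top(B^\top B)^2U/\xi\succeq Z_a^2/\xi.$$

Let $q=\lceil\ln2r'\rceil$. Since $0\preceq Z_{a+1}\preceq Z_a$, Jensen's inequality in an eigenbasis of $Z_{a+1}$ gives $\operatorname{tr}Z_{a+1}^q\le\operatorname{tr}Z_a^{q-1}Z_{a+1}$. Hence
$$\mathbb E\operatorname{tr}Z_{a+1}^q\le\mathbb E\operatorname{tr}Z_a^q-\mathbb E\operatorname{tr}Z_a^{q+1}/\xi.$$
For $y_a=(\mathbb E\operatorname{tr}Z_a^q/r')^{1/q}$, Jensen's inequality again gives $y_{a+1}^q\le y_a^q(1-y_a/\xi)$. It follows that $1/y_{a+1}\ge1/y_a+1/(q\xi)$. So $\mathbb E\|Z_a\|\le e\,y_a\le eq\xi/a$.

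Apply this to the unstopped sequence of trials, with $\xi=(\sum_iw_i)^2$ and $a=nm$. Apply it also to the sequence of acceptances, with $\xi=\|E\|_F^2$ and $a=m$. The stopped subspace is one of these two, so the sum of the two bounds applies. ∎

**Corollary 1.** *(Initialization) With probability at least $0.95$, either step 1 returns the exact answer, or*
$$\|E\|_F=O(\tau),\qquad \|Y_0\|_F\le z^3,\qquad \|\Phi e_j\|^2\le\omega p_j\ \text{ for all } j. \tag{5}$$

*Proof.* Apply Lemmas 2–4 and Markov's inequality. With probability at least $0.96$, we have $\rho=O(\sqrt n\,\tau)$, $\|E\|_F=O(\tau)$ and
$$\|(I-P)U^*\|\le\|(I-P)KU^*\|/\sigma_r\le1/2.$$
Also $d\le z$.

We can write $U^{*\top}Q\mathcal G=(U^{*\top}PU^*)^{1/2}\mathcal G'$, with $\mathcal G'$ a standard Gaussian $r\times r$ matrix. The norm of each row of $\mathcal G'^{-1}$ is distributed as $1/|N(0,1)|$. So with probability at least $0.99$, $\|\mathcal G'^{-1}\|=O(r^{3/2})$ and $\|\mathcal G\|_F=O(\sqrt{dr})$. Then $\|Y_0\|_F=O(r^2\sqrt d)\le z^3$.

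Finally, $\Phi^2\preceq I$, $\Phi^2\preceq K/\sigma_r$ and $(I-P)K(I-P)=(I-P)R(I-P)$. Splitting $e_j=Pe_j+(I-P)e_j$ gives
$$\|\Phi e_j\|\le\sqrt{P_{jj}}+\sigma_r^{-1/2}\big(\sqrt{R_{jj}}+\sqrt{\rho P_{jj}}\big).$$
Thus $\|\Phi e_j\|^2\le6d(1+\rho/\sigma_r)p_j\le\omega p_j$. ∎

The inductive step treats ALS as a noisy subspace iteration, as in [3]; see also [21]. We measure the noise after multiplying by $\Phi$ in place of $K$, which removes the condition number. Call $S=\mathrm{Draw}(\hat U^{(t)})$ *good* if $\Psi=\Phi(SS^\top-I)W_t$ satisfies $\|\Psi\|_F\le z^{-3}$.

**Lemma 5.** *(Contraction) Suppose (5) holds and $\|Y_t\|_F\le z^3$. Then a draw is good with probability at least $1-4z^{-3}$. After a good draw,*
$$\|Y_{t+1}\|_F\le\|Y_{t+1}\Sigma\|_F/\sigma_r\le(1-\gamma/2)\|Y_t\|_F+2z^{-3}.$$

*Proof.* Write $W=W_t$, so that $\|W\|_F\le2z^3$, and split
$$\Psi=\Phi(S_1S_1^\top-I)W+\Phi S_1(S_2S_2^\top-I)S_1^\top W.$$
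By (3) and (5), the first term has expected Frobenius norm at most $z^{-9}\|W\|_F$.

Row $a$ of $S_1^\top W$ has squared norm at most $r\pi_a\|S_1^\top W\|_F^2$. Given $S_1$, (3) therefore bounds the expected norm of the second term by $\sqrt{r/b}\,\|\Phi S_1\|_F\|S_1^\top W\|_F$. By Cauchy–Schwarz, this has mean at most $\sqrt{r/b}\,\|\Phi\|_F\|W\|_F\le z^{-9}\|W\|_F$. So $\mathbb E\|\Psi\|_F\le4z^{-6}$, which proves the first claim.

Next,
$$KSS^\top W=U^*\Sigma(I+U^{*\top}\Psi)+U^*_\perp(\Sigma_\perp Y_t+\sigma_rU_\perp^{*\top}\Psi).$$
For a good draw this matrix has rank $r$ and the same span as $\hat U^{(t+1)}$. Hence
$$Y_{t+1}\Sigma=(\Sigma_\perp Y_t+\sigma_rU_\perp^{*\top}\Psi)(I+U^{*\top}\Psi)^{-1}.$$
The second claim follows from $\|\Sigma_\perp\|\le(1-\gamma)\sigma_r$ and $z^{-3}\le\gamma/2$. ∎

**Theorem 1.** *Let $K$ be PSD and satisfy (1), and let $0<\epsilon<1$. Algorithm 1 computes $O(n(k+s\log2r+s/\epsilon^2))+z^{O(1)}$ entries. With probability at least $0.9$, its output satisfies*
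$$\|K_r-\hat U\hat U^\top\|\le\epsilon\sigma_r,\qquad dist(\hat U,U^*)\le\epsilon,$$
*and its iterates satisfy $dist(\hat U^{(t)},U^*)\le(1-\gamma/2)^tz^3+z^{-2}$ for all $t\le T$.*

*Proof.* Assume (5). By Lemma 5 and induction, all $T+3$ draws are good with probability $1-O(1/z)$. Since $4z^{-3}/\gamma\le z^{-2}/2$, this gives the bound on the iterates. With $W=W_T$ and $\Delta=W-U^*$, it also gives $\|\Delta\Sigma\|_F\le z^{-2}\sigma_r$.

We now follow the four steps of Complete. Unless stated otherwise, each use of Markov's inequality is given failure probability $0.001$.

*Step (a).* Since $\mathbb E\,SS^\top\preceq I$, we have $\|S^\top\Delta\Sigma\|_F\le\sigma_r/z$ with probability at least $1-z^{-2}$. This implies $\|S^\top\Delta\|_F\le1/z$. The identity
$$W^\top SS^\top W=I+U^{*\top}\Psi+(S^\top\Delta)^\top S^\top W$$
then gives $\|S^\top W\|\le2$, and hence $\|W^\top SS^\top W-I\|\le3/z$. The same holds for $S'$ and $S''$. So $\bar U=WG$, where all singular values of $G$ are $1+O(1/z)$.

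Define
$$M^*=G^{-1}\Sigma G^{-\top},\qquad F^*=U^*GM^*,\qquad H=K-F^*\bar U^\top=K-K_r-U^*\Sigma\Delta^\top.$$
As $\bar U^\top SS^\top\bar U=I$, we have $\tilde F-F^*=HSS^\top WG$. Here
$$HSS^\top W=(K-K_r)\Delta+\sigma_rU^*_\perp U_\perp^{*\top}\Psi-U^*(S^\top\Delta\Sigma)^\top S^\top W.$$
So $\tilde F-F^*$ has Frobenius norm $O(\sigma_r/z)$, and so does $\tilde F-\bar UM^*=\tilde F-F^*-\Delta\Sigma G^{-\top}$. The latter matrix is independent of $S'$, and Markov's inequality gives $\|M-M^*\|=O(\sigma_r/z)$. After the rescaling, therefore, $\sigma_r\in[1/2,2]$ and
$$\|\tilde F-F^*\|_F+\|M-M^*\|=O(1/z). \tag{6}$$

*Step (b).* We have $\mathbb ED\preceq4I$ and $\bar U^\top D\bar U\succeq\bar U^\top S''S''^\top\bar U\succeq I/2$. Hence $\|e_i^\top(F_0-F^*)\|^2\le2e_i^\top HDH^\top e_i$. Moreover $\|e_i^\top H\|^2\le2\sigma_r^2\|\Phi e_i\|^2$. For any set $\mathcal I$ determined by $S$ and $S'$, Markov's inequality thus gives
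$$\sum_{i\in\mathcal I}\|e_i^\top(F_0-F^*)\|^2=O\Big(\sum_{i\in\mathcal I}\|\Phi e_i\|^2\Big). \tag{7}$$
We will use (7) for two sets.

*Step (c).* By (5) and Markov's inequality, $\|A\|_F^2\le\alpha$. Call a row *exceptional* if $A$ and $A^0$ differ on it. There are at most $b^5$ such rows.

The variance of $\hat c_j$ is at most $b\sum_i(A^0_{ij})^4\le\alpha c_j/b^4$. By Chebyshev's inequality, $|\hat c_j-c_j|\le\alpha/b$ for all $j$, except with probability $b^{-2}$. Then $\sum_jq_j\le3\alpha/\epsilon_0^2$. By Markov's inequality, the step reads $O(ns/\epsilon^2)+b$ entries.

The matrix $\Xi=\hat A-A^0$ has independent centered entries, and
$$\mathbb E\,\Xi^\top\Xi=\operatorname{diag}\big(c_j(1/q_j-1)\big)\preceq\epsilon_0^2I.$$
Since $q_j\ge1/b$, every row of $\Xi$ has squared norm at most $\alpha/b^2$. So
$$\mathbb E\|\Xi^\top\Xi-\mathbb E\,\Xi^\top\Xi\|_F^2\le\sum_i\mathbb E\|e_i^\top\Xi\|^4\le\alpha\epsilon_0^2/b\le10^{-3}\epsilon_0^4.$$
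Markov's inequality gives $\|\Xi\|\le2\epsilon_0$. By construction,
$$F_1=\tilde F+\Xi V-(A-A^0)V. \tag{8}$$

*Step (d).* At most $\omega/\nu$ rows have $p_i>\nu/\omega$. By (6), (8) and (7) with $\mathcal I=[n]$, we have $\|F_1-F_0\|_F^2=O(k+s)$. So the second test selects $O(z/\nu)$ rows. Each substituted row costs $b$ evaluations, for a total of $\sqrt n\,z^{O(1)}$.

Let $\mathcal I$ now be the set of exceptional rows with $p_i\le\nu/\omega$. By (5) and (7), $F_0-F^*$ has squared Frobenius norm $O(b^5\nu)=O(z^{-2})$ on $\mathcal I$. Every exceptional row that is not substituted lies in $\mathcal I$, and on it $F_1$ and $F_0$ differ by at most $\sqrt\nu$. These rows together contribute $O(1/z)$ to $\|\hat F-F^*\|$. On every other row, $\hat F-\tilde F$ is zero or equals the corresponding row of $\Xi V$. With (6),
$$\|\hat F-F^*\|\le2\epsilon_0+O(1/z)\le3\epsilon_0.$$

*The output.* Put $U_0=U^*G$ and $N=\hat F-U_0M$. Then $\|U_0\|\le2$, $\|N\|\le4\epsilon_0$ and $K_r=U_0M^*U_0^\top$. Thus
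$$\hat FM^{-1}\hat F^\top-K_r=U_0(M-M^*)U_0^\top+U_0N^\top+NU_0^\top+NM^{-1}N^\top$$
has norm at most $18\epsilon_0\le\epsilon\sigma_r$. In particular $\hat U$ has rank $r$, and
$$\sigma_r\,dist(\hat U,U^*)\le\|(I-\hat P)K_r\|\le\|K_r-\hat U\hat U^\top\|\le\epsilon\sigma_r.$$

The failure probabilities sum to less than $0.1$. The cost is $O(n(k+m+s/\epsilon^2))+\sqrt n\,z^c$ for an absolute constant $c$, and $\sqrt n\,z^c\le n+z^{2c}$. ∎

For moderate $n$, the initialization alone gives a bound with a small additive term. Its leading term is free of $\gamma$ when $\epsilon\le\gamma$.

**Corollary 2.** *Under (1), distance at most $\epsilon$ can be reached with probability at least $0.9$ from $O(nd+d^2s/(\epsilon\gamma)^2)$ entries, where $d=O(k)+\tilde O(s/(\epsilon\min\{\epsilon,\gamma\}))$.*

*Proof.* Run steps 1–3, and apply Lemma 4 to the top $\min(n,k+m)$ eigenvectors. The remaining eigenvalues are at most $\tau/\sqrt m$. So with probability at least $0.96$,
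$$\delta^2:=\|(I-P)K\|^2=O(\tau^2\ln(k+m)/m).$$
Choose $m$ so that this is at most $\sigma_r^2\epsilon\min\{\epsilon,\gamma\}/16$.

Draw $i,j$ independently from $\pi_i=P_{ii}/d$. The matrix $E_{ij}Q^\top e_ie_j^\top Q/(\pi_i\pi_j)$ has mean $Q^\top EQ$ and expected squared Frobenius norm at most $d^2\|E\|_F^2$. Average $O(d^2s/(\epsilon\gamma)^2)$ copies, add $Q^\top LQ$ and symmetrize. With probability at least $0.99$, the result is $Q^\top KQ+N$ with $\|N\|\le\epsilon\gamma\sigma_r/4$. Return $Q$ times its top $r$ eigenvectors.

Let $V_\perp$ and $\Lambda$ hold its other eigenvectors and eigenvalues. By interlacing, $\|\Lambda\|\le(1-\gamma/2)\sigma_r$. The matrix $X=V_\perp^\top Q^\top U^*$ satisfies
$$X\Sigma-\Lambda X=V_\perp^\top\big(Q^\top K(I-P)U^*-NQ^\top U^*\big).$$
Since $\|(I-P)U^*\|\le\delta/\sigma_r$, we get $\frac12\gamma\sigma_r\|X\|\le\delta^2/\sigma_r+\|N\|$. The distance is at most $\|X\|+\delta/\sigma_r\le\epsilon$. ∎

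### 2.2 Lower Bound

We use one family of matrices for each term. The first resembles the instances of [22], the second is handled by Assouad's method, and the third uses hidden blocks as in [10, 20].

**Theorem 2.** *Fix $r\ge1$, $s>0$, $0<\gamma<1$ and $0<\epsilon\le1/10$, and let $n$ be sufficiently large. Suppose an adaptive randomized algorithm reads at most $N$ entries. Suppose it returns $\hat U\in\mathbb R^{n\times r}$ with $dist(\hat U,U^*)\le\epsilon$, with probability at least $0.9$, for every PSD $K$ satisfying (1) with $k=r$. Then*
$$N\ge c\,n\,(r+s\ln2r+s/\epsilon^2)$$
*for an absolute constant $c>0$.*

*Proof.* Each random input below is PSD and satisfies (1) with probability $1-o(1)$ as $n\to\infty$. By averaging, we may take the algorithm to be deterministic, with success probability at least $0.9-o(1)$.

For the first two families, padding with zeros lets us assume $n=2n'$ with $r\mid n'$. Stack $X_1,X_2\in\mathbb R^{n'\times r}$ to form $X$. The fixed block $X_1$ contains each $e_a^\top$ as a row $n'/r$ times. The rows of $X_2$ are i.i.d., with norm $\theta\le1$ and second moment $\theta^2I/r$. The input is $\frac r{n'}XX^\top$ plus noise of spectral norm $o(1)$. So with probability $1-o(1)$,
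$$\Big\|U^*U^{*\top}-\frac{r}{n'(1+\theta^2)}XX^\top\Big\|=o(1).$$
Let $\hat P_{21}$ be the lower left block of $\hat P$, and put $\hat X_2=(1+\theta^2)\hat P_{21}X_1$. Success means $\|\hat P-U^*U^{*\top}\|\le\epsilon$, and then
$$\|\hat X_2-X_2\|_F^2\le9\epsilon^2n'. \tag{9}$$

*The term $nr$.* Use no noise, and let the rows of $X_2$ be uniform on $\{\pm e_a^\top\}$. Round each row of $\hat X_2$ to this set. By (9), the expected fraction of wrong rows is at most $18\epsilon^2+0.1+o(1)<0.3$.

Call row $i$ *hit* if an off-diagonal query involving $i$ returns a nonzero value. Given the other rows, each such query tests one value of $a$. So a hit occurs within the first $\lfloor r/10\rfloor$ such queries with probability at most $0.1$. If $N\le rn'/200$, at most a tenth of the rows of $X_2$ receive more queries than that. The expected fraction of rows that are not hit is then at least $0.8$.

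Negating such a row leaves the transcript unchanged. So the expected fraction of wrong rows is at least $0.4$, a contradiction.

*The term $ns/\epsilon^2$.* Let $\theta=10\epsilon$, and give $X_2$ independent uniform entries $\pm\theta/\sqrt r$. Add the noise $\beta(3\sqrt n\,I+\mathcal W)$, where $\beta^2=s/(20n^2)$ and $\mathcal W$ is symmetric with independent $N(0,1)$ entries on and above the diagonal. With probability $1-o(1)$, the noise is PSD, has spectral norm $o(1)$ and has squared Frobenius norm at most $s$. Then $\sigma_r\ge1$ and (1) holds. By (9), the expected fraction of wrong signs in $\hat X_2$ is at most $0.09+0.1+o(1)$.

Flipping the sign of an entry $X_{ia}$ of the second block changes only the means of $K_{ij}=K_{ji}$ for $j\ne i$. The change has size $2\sqrt r\,\theta|X_{ja}|/n'$. For any one query, the squared changes over all $n'r$ flips sum to at most $8r\theta^2/n'^2$. By the chain rule, the Kullback–Leibler divergence between transcripts before and after a flip, averaged over flips, is at most
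$$\frac{N}{n'r}\cdot\frac{8r\theta^2}{n'^2}\cdot\frac1{2\beta^2}=\frac{320N\theta^2}{n's}.$$
If this is at most $1/50$, Pinsker's inequality bounds the average total variation distance by $0.1$. The expected fraction of wrong signs is then at least $0.45$, a contradiction.

*The term $ns\ln2r$.* If $\ln r<4$, the previous bound suffices. Otherwise put $q=2/\sqrt{sn}$. Label the indices independently, using each label in $[r]$ with probability $q$ and label $0$ otherwise. Set $K_{ij}=1$ if $i=j$ or if $i$ and $j$ share a nonzero label, and $K_{ij}=0$ otherwise.

With probability $1-o(1)$, each of the $r$ blocks has size $(2+o(1))\sqrt{n/s}$. Their indicator vectors then span $U^*$, all other eigenvalues are $0$ or $1$, and (1) holds.

Whenever an off-diagonal query returns $1$, reveal that label and its whole block. Given the history, the remaining labels follow a product law, conditioned on no queried pair sharing a nonzero label. Changing a nonzero label to $0$ preserves this condition and multiplies the weight by at least $1/(2q)$. So a given index has a given hidden label with probability at most $2q$, and two given indices both have it with probability at most $4q^2$.

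While $j$ labels are hidden, a query therefore reveals one with probability at most $16j/(sn)$. The time to reveal all labels stochastically dominates a sum of independent geometric variables with means $sn/(16j)$, for $j=1,\dots,r$. This sum has mean at least $(sn/16)\ln r$ and variance at most $2(sn/16)^2$.

If $N\le(sn/32)\ln r$, Chebyshev's inequality shows that some label stays hidden with probability at least $1/2$. Let $v$ be the indicator of the smallest such label. Given the history, the row sums of $\mathbb E\,vv^\top$ are at most $2q+16/s$. So $\mathbb E\|\hat Pv\|^2\le r(2q+16/s)$, which is bounded as $n\to\infty$. But success requires $\|\hat Pv\|^2\ge0.99\|v\|^2\to\infty$. The success probability is thus at most $1/2+o(1)$, a contradiction.

The largest of the three bounds is at least a third of their sum. ∎

## 3 Conclusion

For large $n$, recovering the leading eigenspace of a kernel matrix with $\|K-K_r\|_F^2\le s\sigma_r^2$ takes $\Theta(n(r+s\log2r+s/\epsilon^2))$ kernel evaluations in the worst case, for any fixed eigengap. Adaptively sampled ALS attains this bound with geometric convergence, and needs no assumption on coherence, condition number or exact rank. The optimal form of the additive term in (2), which governs small $n$, remains open.
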